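# Where Monge Is Smooth, Sinkhorn Is Fast: Uniform Rates for the Riemannian Entropic Map without Global Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian entropic map of Haviv et al. estimates the Monge map between two distributions on a $d$-dimensional manifold. Its known guarantee is an integrated squared error of about $n^{-1/(d+2)}$, and it requires a convex support and a globally regular Monge map. On curved spaces that regularity can fail even for smooth densities. We prove a guarantee that makes no assumption on the map. On any closed manifold or strongly convex domain of dimension $d\ge2$, and for any positive Hölder densities, the squared error is at most $n^{-2/d+o(1)}$, locally uniformly outside a closed null set. Under the original hypotheses we obtain the integrated rate $n^{-2/d}$ up to logarithms, and a bound on the worst error over the whole domain that is polynomially smaller than the earlier bound on the average error. All results follow from a deterministic stability theorem, proved by applying De Giorgi's method to the Sinkhorn potentials.

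## 1 Introduction

Generative models for distributions on manifolds are trained on transport maps computed between point clouds. Haviv et al. [15] proposed the Riemannian entropic map for this purpose. It runs Sinkhorn's algorithm, averages the target points in a tangent space, and maps the average back to the manifold. Their statistical theorem states that

$$\mathbb E\int_\Omega d_g^2(\widehat T(x),T_0(x))\,d\mu(x)\lesssim \varepsilon\log\frac e\varepsilon+\varepsilon^{-\max\{1,d/2\}}\frac{\log(n+1)}{\sqrt n},\tag{1}$$

which gives about $n^{-1/(d+2)}$ for $d\ge2$.

This guarantee has three limitations. The supports must lie in a strongly convex set, which excludes the full sphere and torus. The Monge map must be a diffeomorphism with a quadratically growing duality gap, although on a closed manifold with negative curvature somewhere it can be discontinuous for smooth positive densities [20]. Finally, an average error says nothing about a given particle.

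We address all three for the unchanged estimator. The main point is that singularities of $T_0$ do not slow the estimator down at the points where $T_0$ is regular.

**Contributions.** **(i)** With no assumption on $T_0$, and with the cut locus allowed, we prove the locally uniform rate $n^{-2/d+o(1)}$ on an open set of full measure (Theorem 1). **(ii)** Under the hypotheses of (1), we improve both its rate and its norm (Theorem 2). **(iii)** We derive both from a deterministic local stability estimate (Theorem 3). It also covers the sampled map, which [15] uses in experiments without a guarantee.

## 2 Background and Related Work

### 2.1 Optimal Transport on Riemannian Manifolds

Let $(\mathcal M,g)$ be a smooth, complete, connected manifold of dimension $d$, and let $c=\frac12d_g^2$. Let $\mu,\nu$ be absolutely continuous probability measures on a compact set $\Omega\subset\mathcal M$. Choose Kantorovich potentials $\varphi_0,\psi_0$ that are $c$-transforms of each other over $\Omega$. The duality gap is

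$$D_x(y)=c(x,y)-\varphi_0(x)-\psi_0(y)\ge0 .$$

The Monge map exists by [23]. We fix a Borel version $T_0$ with $D_x(T_0x)=0$ for every $x\in\Omega$.

### 2.2 Statistical Estimation of Optimal Transport

For probability measures $\mu',\nu'$ on $\Omega$ and $\varepsilon>0$, let $\pi$ minimize $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu'\otimes\nu')$ over couplings. Then $\pi=e^{(\hat f+\hat g-c)/\varepsilon}\mu'\otimes\nu'$, and we extend $\hat f,\hat g$ to $\Omega$ as soft $c$-transforms of each other. For every $x\in\Omega$ put

$$\pi^x(dy)\propto e^{(\hat g(y)-c(x,y))/\varepsilon}\nu'(dy),\qquad \widehat T(x)=\exp_x\Big(\int\log_x y\,d\pi^x(y)\Big).$$

On the cut locus, $\log_xy$ is any measurable choice of minimizing velocity. When $\mu',\nu'$ are the empirical measures $\mu_n,\nu_n$ of $n$ iid observations each, $\widehat T$ is the estimator in (1). The *sampled map* sends $x$ to a draw from $\pi^x$. We control both maps through

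$$\mathcal S(x)=\int d_g^2(y,T_0x)\,d\pi^x(y),\qquad \mathcal E(x)=d_g^2(\widehat Tx,T_0x)+\mathcal S(x).$$

The sampling error will be expressed by

$$\rho_n^2=n^{-1}\ \ (d=1),\qquad \rho_n^2=(\log n)^{3/2}/n\ \ (d=2),\qquad \rho_n^2=(\log n/n)^{2/d}\ \ (d\ge3).$$

### 2.3 Related Work

**Integrated risk.** The Euclidean entropic estimator was analyzed in [24]. For bi-Lipschitz Brenier maps and $d\ge3$, the minimax lower bound is $n^{-2/d}$ [16], and nearest-neighbor estimators attain it up to logarithms [1, 22]. The closest result to ours is by Kato and Wang [17], who bound the $L^2$ risk of the Euclidean entropic map by $\varepsilon+n^{-2/d}$ for $d>4$. These upper bounds assume global regularity and concern an integrated loss. On manifolds, [18] proves Hölder stability of unregularized maps in $L^2$ without regularity of the map.

**Potentials and regularity.** Rates for empirical potentials appear in [3, 13], and locally uniform bounds on the population entropic bias in [21]. Large-scale regularity has been developed for Euclidean transport with rough data [12], and for regularized transport between Hölder densities [6, 14]. We know of no earlier uniform rate for the empirical entropic estimator of $T_0$ that permits $T_0$ to have singularities.

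**Techniques.** We use the partial regularity theorem of De Philippis and Figalli [9], the Lasry–Lions envelope [19], De Giorgi's method [8] with barriers in place of cutoffs as in [4], and a blow-up argument in the style of [25]. Lemma A.3 adapts the block approximation of [5].

## 3 Uniform Guarantees for the Riemannian Entropic Map

The assumptions are stated formally in Appendix A.1. Assumption 1 says that $\Omega$ is a closed manifold or a strongly convex domain. Assumption 2 says that both densities are bounded above and below.

### 3.1 No assumption on the Monge map

**Theorem 1 (Locally uniform rate).** *Let Assumptions 1 and 2 hold, and let both densities be Hölder continuous. There is an open set $\Omega_{\rm reg}\subset\Omega$ with $\mu(\Omega_{\rm reg})=1$, depending only on $(\mu,\nu)$, with the following property. For every compact $K\subset\Omega_{\rm reg}$ and every $\beta\in(0,1)$ there is $C=C(\mu,\nu,K,\beta)$ such that, for all $n\ge2$ and $\varepsilon>0$,*

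$$\mathbb E\sup_{x\in K}\mathcal E(x)\le C\,(\varepsilon+\rho_n^2)^\beta .$$

For $d\ge2$, any $\varepsilon\le n^{-2/d}$ therefore gives $n^{-2/d+o(1)}$. The exponent $2/d$ is optimal for the loss $\mathcal E$. Indeed, $\mathcal S(x)$ is at least the squared distance from $T_0x$ to the nearest target observation, whose expectation is at least a constant times $n^{-2/d}$.

### 3.2 Globally regular Monge maps

Assumption 3 asks that $D_x(y)\asymp d_g^2(y,T_0x)$ whenever $y$ or $T_0x$ lies in a given open set $O$. The hypotheses of (1) imply Assumptions 1–3 with $O=\Omega$.

**Theorem 2 (Statistical performance).** *Let Assumptions 1–3 hold with $O=\Omega$. If $\Omega$ is a closed manifold, suppose also that $T_0$ is continuous and $T_0x\notin\mathrm{Cut}(x)$ for all $x$. There are $C$ and $\beta_0\in(\frac12,1)$ such that, for all $n\ge2$ and $\varepsilon>0$,*

$$\mathbb E\int_\Omega\mathcal E\,d\mu\le C(\varepsilon+\rho_n^2),\qquad \mathbb E\sup_{x\in\Omega}\mathcal E(x)\le C(\varepsilon+\rho_n^2)^{\beta_0}.$$

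*If moreover $T_0$ is a $C^1$ diffeomorphism up to the boundary and $\nu$ has a continuous density, the second bound holds for every $\beta_0\in(0,1)$, with $C=C(\mu,\nu,\beta_0)$.*

The first bound implies (1) for every $\varepsilon\le1$. For $d\ge2$ and $\varepsilon\le\rho_n^2$, the second bound is $o(n^{-1/d})$. Thus the worst error, boundary included, is polynomially smaller than the best bound that (1) gives for the average error.

### 3.3 Deterministic stability

**Theorem 3 (Local stability).** *Let Assumptions 1–3 hold, and let $K'\subset O$ be compact. Let $\mu',\nu'$ be probability measures on $\Omega$ with*

$$W_\infty(\mu',\mu)\le r,\qquad W_\infty((T_0)_\#\mu',\nu)\le r,\qquad W_\infty(\nu',\nu)\le r .$$

*Suppose that $\varepsilon\log(e+1/\varepsilon)\le r^2$, or only that $\varepsilon\le r^2$ if $O=\Omega$. Then*

$$\sup_{x:\,T_0x\in K'}\mathcal S(x)\le Cr^{2\beta}$$

*holds (a) for some $\beta\in(\frac12,1)$, and (b) for every $\beta\in(0,1)$ if Assumption 4 also holds. Moreover, (c) if $O=\Omega$, then $\int\mathcal S\,d\mu\le Cr^2$.*

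*The constants do not depend on $\mu',\nu',\varepsilon,r$. If $O=\Omega$, those in (a) and (c) depend only on $\Omega$, the density bounds, and the constants $\lambda,\Lambda$ of Assumption 3.*

The proofs are given in Appendix A.

## 4 Discussion

The Riemannian entropic map is accurate wherever the Monge map is regular, whatever happens elsewhere, and $\varepsilon$ may be taken arbitrarily small. The proofs bound the error of the tangent vector $\int\log_xy\,d\pi^x$, so the same rates hold along the interpolating geodesics used in flow matching.

Some questions remain open. The constants in Theorem 1 come from compactness and are not explicit, and we do not remove the factor $n^{o(1)}$. The integrated bound in Theorem 2 carries a logarithm that [17] avoids in the Euclidean case with $d>4$. For smoother densities the barycentric map alone may converge faster than $n^{-2/d}$; our optimality claim concerns $\mathcal E$.

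## Appendix A. Statistical performance of the estimator

We write $d_{pq}=d_g(p,q)$, and $B(p,t)$ for the closed ball in $\Omega$.

### A.1 Regularity assumptions

**Assumption 1 (Geometry).** Either $\Omega=\mathcal M$ is compact, or $\Omega$ is a strongly convex domain. The latter means that $\Omega$ is compact with nonempty interior, no point of $\Omega$ is in the cut locus of another, and minimizing geodesics between its points stay in $\Omega$.

**Assumption 2 (Density bounds).** The densities of $\mu$ and $\nu$ on $\Omega$ lie between two positive constants.

**Assumption 3 (Detachment on $O$).** The set $O\subset\Omega$ is relatively open, and there are $0<\lambda\le\Lambda$ such that
$$\tfrac\lambda2d_g^2(y,T_0x)\le D_x(y)\le\tfrac\Lambda2d_g^2(y,T_0x)\qquad\text{whenever } y\in O\text{ or }T_0x\in O .$$

**Assumption 4 (Continuity on $O$).** The density of $\nu$ is continuous on $O$. There is a continuous field of positive definite quadratic forms $Q_z$, $z\in O$, such that $D_x(y)=\frac12Q_z(\log_zy)+o(d_{zy}^2)$ as $y\to z=T_0x$, locally uniformly in $z\in O$.

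A strongly convex domain lies in the normal chart of an interior point $o$. It contains the geodesic cone from each of its points over a fixed ball around $o$. By this uniform cone property it is locally the epigraph of a Lipschitz function. Hence the following standard facts hold in both cases of Assumption 1, for Lipschitz $F$ and some $\kappa\ge1$.

* **(G1)** $\nu(B(p,t))\asymp t^d$ for $0<t\le\operatorname{diam}\Omega$.
* **(G2)** If $F\ge0$ and $m=\nu\{F>0\}\le\frac12$, then $\int F\,d\nu\le Cm^{1/d}\int|\nabla F|\,d\nu$.
* **(G3)** $\int_{B(p,t)}|F-\bar F|\,d\nu\le Ct\int_{B(p,\kappa t)}|\nabla F|\,d\nu$, where $\bar F$ is the mean on $B(p,t)$.

We also use two standard properties of the cost. It is semiconcave in each variable, uniformly on compact sets. Moreover, $-\log_xy$ is a supergradient of $c(\cdot,y)$ at $x$ for every minimizing choice of the logarithm [7, 23].

### A.2 Deterministic ingredients

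We work in the setting of Theorem 3 and treat two cases together.

* *Global case* ($O=\Omega$). Put $B_j=\Omega$ for all $j$, $\chi\equiv1$ and $h_0=\infty$.
* *Local case.* Fix $z_0\in O$. Choose $R_0\le\frac13$ so small that the balls $B_j=B(z_0,jR_0)$ satisfy $B_{10\kappa}\subset O$ and $\nu(B_5)\le\frac12$. Put $\chi=(3R_0-d_g(z_0,\cdot))_+$ and $h_0=r^{1/(2d+3)}$. Constants may depend on $\mu,\nu,z_0,R_0$.

Since $\mathcal S\le(\operatorname{diam}\Omega)^2$, we may assume that $r$ is smaller than any fixed constant. The Voronoi partition of a maximal $r$-separated set divides $\Omega$ into *cells* of diameter at most $2r$ and $\nu$-mass $\asymp r^d$.

Put $u=\hat f-\varphi_0$ and $w=\psi_0-\hat g$, normalized so that $u$ vanishes at a fixed point. The density of $\pi$ is $e^{(u(x)-w(y)-D_x(y))/\varepsilon}$. Let $X_p=T_0^{-1}B(p,3r)$ and $Y_q=B(q,3r)$, so that $\mu'(X_p)\asymp\nu'(Y_q)\asymp r^d$. Define

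$$U(p)=\varepsilon\log\int_{X_p}e^{u/\varepsilon}d\mu',\qquad W(q)=-\varepsilon\log\Big(r^{-d}\int_{Y_q}e^{-w/\varepsilon}d\nu'\Big),$$
$$S(p,q)=-\varepsilon\log\big(r^{-d}\pi(X_p\times Y_q)\big),\qquad \bar D(p,q)=U(p)-W(q)+S(p,q).$$

Then $S\ge-Cr^2$. Also, $e^{-\bar D/\varepsilon}$ is a weighted average of $e^{-D/\varepsilon}$ over $X_p\times Y_q$. So $\bar D$ lies between the infimum and supremum of $D$ on that set, and

$$\tfrac\lambda4d_{pq}^2-Cr^2\le\bar D(p,q)\le\Lambda d_{pq}^2+Cr^2\qquad\text{if } p\text{ or }q\in B_{9\kappa}.\tag{2}$$

**Lemma A.1 (Coarse-grained plan).** *There is a kernel $k\ge0$ on $\Omega^2$ whose $\nu$-integral in either variable is identically one, with the following properties.*

*(i) The law $k\,\nu\otimes\nu$ of $(p,q)$ can be coupled with the law $\pi$ of $(x,y)$ so that $x\in X_p$ and $y\in Y_q$.*

*(ii) $k\le Cr^{-d}e^{-S/\varepsilon}$.*

*(iii) For each $\eta>0$, the $\nu$-integral of $(S-\eta d_{pq}^2)_+k$ in either variable is everywhere at most $C_\eta r^2$.*

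*Proof.* By gluing, take $(x,y)\sim\pi$ and $p_0,q_0\sim\nu$ with $p_0$ within $r$ of $T_0x$ and $q_0$ within $r$ of $y$. Draw $p$ and $q$ independently from $\nu$ conditioned on the cells of $p_0$ and $q_0$. Let $k$ be the density of $(p,q)$, which is constant on products of cells. This gives (i). It also gives $k\le Cr^{-2d}\pi(X_p\times Y_q)$, which is (ii). Since $te^{-t/\varepsilon}\le\varepsilon\le r^2$, we have
$$(S-\eta d_{pq}^2)_+k\le Cr^{2-d}e^{-\eta d_{pq}^2/r^2},$$
and (G1) gives (iii). ∎

Put $e(p,q)=(S-\frac\lambda8d_{pq}^2)_++Cr^2$ with $C$ as in (2). The integral of $ek$ in either variable is $O(r^2)$, and

$$\tfrac\lambda8d_{pq}^2-e(p,q)\le U(p)-W(q)\le\Lambda d_{pq}^2+Cr^2\qquad\text{if } p\text{ or }q\in B_{9\kappa}.\tag{3}$$

We measure the displacement by
$$G_+(p)^2=r^2+\int d_{pq}^2\,k(p,q)\,d\nu(q),\qquad G_-(q)^2=r^2+\int d_{pq}^2\,k(p,q)\,d\nu(p).$$
We replace the pair $(U,W)$ by a single function $V$, defined by
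$$V_0(p)=\inf_{q\in\Omega}\{W(q)+2\Lambda d_{pq}^2\},\qquad V(p)=\max_{p'\in\Omega}\{V_0(p')-5\Lambda d_{pp'}^2\}.$$
It is Lipschitz with constant $10\Lambda\operatorname{diam}\Omega$, and $\inf W\le V_0\le V\le W$.

**Lemma A.2 (Envelope).** *On $B_{8\kappa}$ we have $U-Cr^2\le V$ and $W-V\le CG_-^2$, and almost everywhere $|\nabla V|\le C\min(G_+,G_-)$.*

*Proof.* The upper bound in (3) gives $U-Cr^2\le V_0$.

Let $q\in B_{8\kappa}$. For all $p,q'\in\Omega$,
$$U(p)-W(q')\le2\Lambda d_{qq'}^2+Cd_{pq}^2+Cr^2 .$$
If $p\in B_{9\kappa}$, this follows from (3). Otherwise $d_{pq}\ge R_0$ and the left side is at most $\max D+Cr^2$. Combine this with $W(q)\le U(p)+e(p,q)$ and integrate against $k(p,q)\,d\nu(p)$. The result is $W(q)-V_0(q)\le CG_-(q)^2$.

Now let $p\in B_{8\kappa}$. We claim that, for both signs and all $p'$,
$$V_0(p')\le V_0(p)+CG_\pm(p)^2+4\Lambda d_{pp'}^2 .$$
For $G_-$, use $V_0(p')\le W(p)+2\Lambda d_{pp'}^2$ and the bound just proved. For $G_+$, use
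$$V_0(p')\le W(q)+4\Lambda d_{pq}^2+4\Lambda d_{pp'}^2,\qquad W(q)\le V_0(p)+e(p,q)+Cr^2,$$
and integrate against $k(p,q)\,d\nu(q)$.

By the claim, a maximizer $p'$ in the definition of $V(p)$ satisfies $\Lambda d_{pp'}^2\le CG_\pm(p)^2$. The function $V_0(p')-5\Lambda d_g^2(\cdot,p')$ touches $V$ from below at $p$. Hence $|\nabla V(p)|\le10\Lambda d_{pp'}$ wherever the gradient exists. ∎

The next two lemmas are needed only in the local case. They show that the rest of the manifold does little harm. The first uses no regularity of $T_0$.

**Lemma A.3 (Total gap).** *If $\varepsilon\log(e+1/\varepsilon)\le r^2$, then $\int D_x(y)\,d\pi\le Cr^2$.*

*Proof.* Extend $\psi_0$ to $\mathcal M$ by the $c$-transform formula, so that $D\ge0$ on $\Omega\times\mathcal M$. Cover $\Omega$ by finitely many coordinate cubes. On a slightly larger cube, $c(x,y)-C|y|^2$ is concave in $y$ for every $x\in\Omega$. Hence $F(y)=C|y|^2-\psi_0(y)$ is convex and Lipschitz there.

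Suppose that $z=T_0x$ and $y$ lie within $3r$ of a point $p$ of the cube. Since $D_x\ge0=D_x(z)$,
$$D_x(y)\le D_x(y)+D_x(2z-y)-2D_x(z)\le F(y)+F(2z-y)-2F(z).$$
Subtract from $F$ a supporting affine function at $p$. This makes it nonnegative and leaves second differences unchanged. For $t=Cr$, both $y$ and $2z-y$ lie in the convex hull of the points $p\pm t\mathbf e_i$. Therefore
$$D_x(y)\le2\sum_{i=1}^d\big[F(p+t\mathbf e_i)+F(p-t\mathbf e_i)-2F(p)\big].$$
The Lebesgue integral of the right side over the cube reduces to boundary terms of size $O(t^2\operatorname{Lip}F)$. So there is a function $\Delta\ge0$ with $\int\Delta\,d\nu\le Cr^2$ such that $D\le\Delta(p)$ on $X_p\times Y_p$.

Couple $p\sim\nu$, $x\sim\mu'$ and $y\sim\nu'$ with $T_0x$ and $y$ within $r$ of $p$. Then resample $x$ and $y$ independently from their conditional laws given the cell of $p$. The resulting coupling $\sigma$ of $\mu'$ and $\nu'$ satisfies $\int D\,d\sigma\le\int\Delta\,d\nu$. Its relative entropy is the mutual information of $x$ and $y$, which is at most the logarithm of the number of cells. Optimality of $\pi$ gives
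$$\int D\,d\pi\le Cr^2+C\varepsilon\log(1/r)\le Cr^2 .\qquad∎$$

**Lemma A.4 (Long jumps).** *In the local case the following hold for small $r$.*

*(i) $\sup U\le o(1)$ and $\sup|W|+\sup|V|=o(1)$ as $r\to0$, uniformly in $\mu',\nu',\varepsilon$.*

*(ii) $\int_{B_8}|V-\bar V|\,d\nu\le Cr$, where $\bar V$ is the mean of $V$ on $B_8$.*

*(iii) If $p$ or $q$ lies in $B_6$ and $d_{pq}\ge h_0$, then $U(p)-W(q)\le\frac\lambda{32}d_{pq}^2$ and $k(p,q)\le r^2$.*

*Proof.* (i) It suffices to show that $u,w\to0$ uniformly along any sequence of instances with $r\to0$. The potentials $\hat f,\hat g$ are uniformly bounded and Lipschitz, so a subsequence converges uniformly to some $(f_*,g_*)$.

The measures $\mu',\nu'$ converge to fully supported measures, and $\pi$ has mass one. This forces $f_*+g_*\le c$. Also $\int\hat f\,d\mu'+\int\hat g\,d\nu'\ge\frac12W_2^2(\mu',\nu')$, so $(f_*,g_*)$ is an optimal dual pair for $(\mu,\nu)$. For almost every $x$, the vector $-\log_xT_0x$ is then a supergradient of both $f_*$ and $\varphi_0$. Their gradients agree almost everywhere, so $f_*=\varphi_0$ by connectedness and the normalization. It follows that $g_*=\psi_0$.

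(ii) In the coupling of Lemma A.1(i), $q\in B_{8\kappa}$ implies $y\in O$, and hence $d_{pq}^2\le C(D_x(y)+r^2)$. Lemma A.3 gives $\int_{B_{8\kappa}}G_-^2\,d\nu\le Cr^2$. Now apply Lemma A.2 and (G3).

(iii) By (ii), (G1) and the Lipschitz bound on $V$, we have $|V-\bar V|\le Cr^{1/(d+1)}=o(h_0^2)$ on $B_7$. If both points lie in $B_7$, use $U(p)-W(q)\le V(p)-V(q)+Cr^2$. Otherwise $d_{pq}\ge R_0$, and we use (i). In both cases (2) then gives $S\ge\frac\lambda8h_0^2$, and Lemma A.1(ii) gives $k\le r^2$. ∎

We now derive the energy inequality on which the regularity argument rests. Let $s\ge r$, let $b$ be $s$-Lipschitz, and fix a sign $\pm$. Call a Borel set $E\subset B_5$ *admissible* if $\pm(V-b)>0$ on $E$, and $\pm(V-b)\le0$ at all points outside $E$ within distance $h_0$ of $E$. In particular, $B_4\cap\{\pm(V-b)>0\}$ is admissible whenever it is contained in $\{\chi>0\}$.

**Lemma A.5 (Energy inequality and maximum principle).** *If $E$ is admissible, then*
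$$\int_E\big(G_\mp^2+|\nabla V|^2\big)\,d\nu\le Cs^2\nu(E).\tag{4}$$
*If also $\nu(E)\le\frac12$, then*
$$\sup_E|V-b|\le Cs\,\nu(E)^{1/d}.\tag{5}$$

*Proof.* Take the sign $+$ and put $Z=(V-b)\mathbf 1_E$. The two marginals of $k\,\nu\otimes\nu$ agree, so
$$\iint(Z(p)-Z(q))\,k\,d\nu\,d\nu=0 .$$
For $q\notin E$ the integrand is nonnegative. For $q\in E$ and $d_{pq}<h_0$ we have $Z(p)\ge(V-b)(p)$. Lemma A.2 and (3) then give
$$Z(p)-Z(q)\ge U(p)-W(q)-Cr^2-sd_{pq}\ge\tfrac\lambda{16}d_{pq}^2-e(p,q)-Cs^2 .$$

Pairs with $q\in E$ and $d_{pq}\ge h_0$ occur only in the local case. There $V\le b$ somewhere, so $Z\le C(1+s)$. By Lemma A.4(iii), these pairs contribute $O(r^2(1+s))\nu(E)=O(s^2)\nu(E)$, both to the double integral and to $\int_EG_-^2\,d\nu$.

Integrating gives $\int_EG_-^2\,d\nu\le Cs^2\nu(E)$, and Lemma A.2 completes (4). For the sign $-$, the integrand is nonnegative when $p\notin E$. When $p\in E$ and $d_{pq}<h_0$ we have $Z(q)\le(V-b)(q)$, and the same computation bounds $G_+$.

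For (5), put $I(t)=\int(|Z|-t)_+\,d\nu$ and $m(t)=\nu\{|Z|>t\}$, so that $I'=-m$ almost everywhere. The function $Z$ is Lipschitz, and $\{|Z|>t\}$ is admissible for $b\pm t$. So (G2), Cauchy–Schwarz and (4) give $I\le Cs\,m^{1+1/d}$. While $I>0$, this means
$$(I^{1/(d+1)})'\le-\tfrac1{d+1}(Cs)^{-d/(d+1)} .$$
Since $I(0)\le Cs\,\nu(E)^{1+1/d}$, the function $I$ vanishes at $t=(d+1)Cs\,\nu(E)^{1/d}$. ∎

**Lemma A.6 (Oscillation).** *We have $\operatorname{osc}_{B_4}V\le Cr$.*

*Proof.* In the global case, apply (5) with both signs, with $s=r$ and $b$ equal to a median of $V$.

In the local case, put $N=2d+3$ and $\delta=(5R_0-d_g(z_0,\cdot))_+$. Let $p$ maximize $|V-\bar V|\delta^N$, and put $t=|V(p)-\bar V|$ and $R=\delta(p)/2$. It suffices to show that $tR^N\le Cr$. This is clear if $R\le2h_0$ or $t\le rR$.

Otherwise suppose that $V(p)>\bar V$, the other sign being identical. On $B(p,R)$ we have $V-\bar V\le2^Nt$. Put
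$$b=\bar V+t/2+2^{N+1}(t/R)\,d_g(p,\cdot).$$
Then $E=\{V>b\}\cap B(p,R)$ lies in $B(p,R/2)$, so it is admissible. Since $(V-b)(p)=t/2$, (5) gives $\nu(E)\gtrsim R^d$. On $E$ we have $V-\bar V>t/2$, so Lemma A.4(ii) gives $tR^d\le Cr$. ∎

### A.3 Regularity of the potential error

Write $\chi_{pq}=\min(\chi(p),\chi(q))$.

**Proposition A.7 (Hölder estimate).** *There is $\alpha\in(0,1)$ such that $|V(p)-V(q)|\le Cr\,d_{pq}^\alpha$ on $B_2$.*

*Proof.* Let $0<\alpha\le1/(8\kappa+4)$, to be fixed below. It suffices to show that
$$A:=\sup_{p\ne q}\chi_{pq}|V(p)-V(q)|/d_{pq}^\alpha\le Cr.$$
If $A>0$, the supremum is attained because $V$ is Lipschitz. At a maximizing pair put $R=d_{pq}$, $\delta=\chi_{pq}$ and $\omega=V(p)-V(q)>0$. If $R>\alpha\delta$, Lemma A.6 gives the claim. So assume $R\le\alpha\delta$.

For $d_{px}\le\delta/2$, maximality gives
$$V(x)-V(q)\le\omega\,(1+\alpha d_{px}/R)(1+2d_{px}/\delta)\le\omega\,(1+4\alpha d_{px}/R).$$
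For the other points of $B_4$ we use Lemma A.6. With $t_0=4\alpha\omega+C_1rR/\delta$ and a suitable $C_1\ge1$, we obtain on $B_4$
$$V\le V(p)+(t_0/R)\,d_g(p,\cdot),\qquad\text{and likewise}\qquad V\ge V(q)-(t_0/R)\,d_g(q,\cdot).$$

One of the sets $\{V\le V(p)-\omega/2\}$ and $\{V\ge V(q)+\omega/2\}$ carries at least half the mass of $B(p,R)\subset B(p,2R)\cap B(q,2R)$. Assume it is the first. In the other case, exchange $p$ with $q$ and $V$ with $-V$.

Let $t_0\le t\le\omega/4$, and consider the barriers
$$b_L=V(p)-Lt+2(t/R)\,d_g(p,\cdot),\qquad L\in\{1,\,4\kappa+2\}.$$
The set $B_4\cap\{V>b_L\}$ lies in $B(p,LR)$, so it is admissible. For $L=1$, (5) gives
$$\nu\big(B(p,R)\cap\{V>V(p)-t\}\big)\gtrsim R^d .$$
For $L=4\kappa+2$, the admissible set contains
$$\Sigma_t=B(p,2\kappa R)\cap\{V(p)-2t<V<V(p)-t\},$$
so (4) gives $\int_{\Sigma_t}|\nabla V|^2d\nu\lesssim t^2R^{d-2}$.

Truncate $V$ at the levels $V(p)-2t$ and $V(p)-t$. The truncation takes each of these two values on a subset of $B(p,2R)$ of mass $\gtrsim R^d$. By (G3) and Cauchy–Schwarz,
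$$tR^d\lesssim R\,\nu(\Sigma_t)^{1/2}(t^2R^{d-2})^{1/2},$$
so $\nu(\Sigma_t)\gtrsim R^d$.

The sets $\Sigma_t$ for $t=t_0,2t_0,4t_0,\dots$ are disjoint subsets of $B(p,2\kappa R)$, so only boundedly many of these values can be at most $\omega/4$. Hence $\omega\le C_*t_0$, with $C_*$ independent of $\alpha$. Choosing $\alpha\le1/(8C_*)$ gives $\omega\lesssim rR/\delta$, and so $A\lesssim r$. ∎

To reach every $\alpha<1$ we use the following case of [2, Theorem 1.1]. Let $\Gamma\subset\mathbb R^d$ be a bounded convex domain and $\xi\in\partial\Gamma$. Let $F\in H^1(\Gamma\cap B(\xi,4t))$ be harmonic, with weakly vanishing Neumann data on $\partial\Gamma\cap B(\xi,4t)$. Then
$$\sup_{\Gamma\cap B(\xi,t)}|\nabla F|^2\le Ct^{-d}\int_{\Gamma\cap B(\xi,4t)}|\nabla F|^2,\tag{6}$$
where $C$ depends only on $d$ and on a bound for $t^d/|\Gamma\cap B(\xi,t)|$. Intersecting with a large ball removes the requirement that $\Gamma$ be bounded.

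**Proposition A.8 (Almost Lipschitz estimate).** *Under Assumption 4, for every $\alpha\in(0,1)$,*
$$|V(p)-V(q)|\le C\big(r\,d_{pq}^\alpha+r^{2/(2-\alpha)}\big)\qquad\text{on }B_2 .$$

*Proof.* For $h>0$ put
$$A(h)=\max_{p,q}\frac{\chi_{pq}|V(p)-V(q)|}{(d_{pq}+h/\chi_{pq})^\alpha},$$
where the quotient is zero if $\chi_{pq}=0$. We may assume $A>0$. We claim that there is $\eta>0$, independent of $\mu',\nu',\varepsilon,r,h$, such that
$$A(h)\le\eta h^{2-\alpha}\quad\Longrightarrow\quad A(h)\le r/\eta .$$
The function $A$ is continuous and nonincreasing, so $A(h)=\eta h^{2-\alpha}$ for some $h$. The claim then gives $A(h)\le r/\eta$ and $h^{2-\alpha}\le r/\eta^2$, which proves the proposition.

Suppose that the claim fails along a sequence of instances with $\eta_i\to0$. We mostly omit the index $i$, and pass to subsequences freely.

*Step 1: scales.* Let $(p_i,q_i)$ be a maximizing pair with $V(p_i)>V(q_i)$. Put $\delta=\chi_{p_iq_i}$ and $R=d_{p_iq_i}+h/\delta$, and define $s$ by
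$$sR=V(p_i)-V(q_i)=AR^\alpha/\delta .$$
Lemma A.6 and $A>r/\eta$ give $R^\alpha\lesssim\eta\delta$, so $R/\delta\to0$. Next, $r/s\le r/(s\delta)\le\eta$. Finally, $R\ge h/\delta$ gives $s/R\le\eta\delta^{1-\alpha}$. Thus
$$r\ll s\ll R\ll\delta\le1 .$$

Let $x\in B(p_i,\delta/4)$. If $\chi(x')\ge\delta/2$, the definition of $A$ gives
$$|V(x)-V(x')|\le4sR\,(1+d_{xx'}/R)^\alpha.\tag{7}$$
Any other $x'\in B_4$ has $d_{xx'}\ge\delta/4$, and Lemma A.6 applies. So, for large $i$,
$$|V(x)-V(x')|\le4s(R+d_{xx'})\qquad\text{for all }x'\in B_4.\tag{8}$$

Fix $L\ge1$ and put $b=V(p_i)-(5+9L)sR+5s\,d_g(p_i,\cdot)$. By (8), the set $B_4\cap\{V>b\}$ contains $B(p_i,LR)$ and is contained in $B(p_i,9(L+1)R)$. So (4) gives
$$\int_{B(p_i,LR)}G_-^2\,d\nu\le C_Ls^2R^d.\tag{9}$$

Suppose that $p$ or $q$ lies in $B(p_i,LR)$ and $d_{pq}\ge R$. Then $U(p)-W(q)\le\frac\lambda{32}d_{pq}^2$ for large $i$. This follows from (8) and Lemma A.2 if both points are in $B_4$, and from Lemma A.4(iii) otherwise. By (2), $S\ge\frac{3\lambda}{16}d_{pq}^2$. Lemma A.1(iii) now gives
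$$\int_{d_{pq}\ge R}d_{pq}^2\,k(p,q)\,d\nu(p)\le Cr^2\qquad\text{for } q\in B(p_i,LR),\tag{10}$$
and the same bound with the roles of the two variables exchanged.

*Step 2: the limit.* Let $p_i\to p_\infty\in O$, and use a chart in which $Q_{p_\infty}$ is the Euclidean form. Assumption 4 and $r\ll s$ give, for $p,q\in B(p_i,LR)$,
$$\bar D(p,q)=\tfrac12|p-q|^2+o(1)\big(|p-q|^2+s^2\big).\tag{11}$$

Rescale by $q=p_i+R\xi$. The rescaled domains either exhaust $\mathbb R^d$, or are locally epigraphs of uniformly Lipschitz functions that converge locally uniformly. Call the limit domain $\Gamma$. It is convex, because rescaled geodesics converge to segments. Put
$$V_i(\xi)=\frac{V(q)-V(p_i)}{sR},\qquad W_i(\xi)=\frac{W(q)-V(p_i)}{sR},\qquad j_i(\xi)=\frac1s\int_{d_{pq}<R}(p-q)\,k(p,q)\,d\nu(p),$$
with $j_i=0$ outside the rescaled domain.

By (9) and Lemma A.2, $j_i$ and $\nabla V_i$ are bounded in $L^2$ on bounded sets, and $W_i-V_i=O(s/R)$ in $L^1$ on bounded sets. Hence $j_i\rightharpoonup j$ in $L^2_{\rm loc}(\mathbb R^d)$, with $j=0$ outside $\Gamma$. Also $V_i$ and $W_i$ converge to a common limit $F$ in $L^1_{\rm loc}(\operatorname{int}\Gamma)$. By (7), $|F(\xi)|\le C(1+|\xi|)^\alpha$.

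*Step 3: $\nabla F=j$.* Fix $\theta\in(0,1)$ and a unit vector $v$. Let $\xi$ range over a compact subset of $\operatorname{int}\Gamma$, and put $q'=q+\theta sv$. For every $p$,
$$W(q')-W(q)=\bar D(p,q)-\bar D(p,q')-S(p,q)+S(p,q').$$
We integrate this against $k(p,q)\,d\nu(p)$, estimating the terms as follows.

* For $d_{pq}<R$, (11) shows that the difference of the $\bar D$ terms is $\theta s\,v\cdot(p-q)-\theta^2s^2/2+o(1)(d_{pq}^2+s^2)$.
* For $d_{pq}\ge R$, that difference is at least $-Cd_{pq}^2$, which contributes $O(r^2)$ by (10).
* We have $S(p,q')\ge-Cr^2$, and $\int Sk\,d\nu(p)\le\eta'G_-^2+C_{\eta'}r^2$ for every $\eta'>0$.

With $\tau=\theta s/R\to0$, we obtain
$$\frac{W_i(\xi+\tau v)-W_i(\xi)}{\tau}\ge v\cdot j_i(\xi)-\frac\theta2-o(1)\Big(1+\frac{G_-^2}{s^2}\Big).$$
Integrate against a nonnegative $\zeta\in C_c^\infty(\operatorname{int}\Gamma)$, move the difference quotient onto $\zeta$, and use (9). This gives $\partial_vF\ge v\cdot j-\theta/2$ as distributions. Letting $\theta\to0$ and replacing $v$ by $-v$ yields $\nabla F=j$.

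*Step 4: $F$ is constant.* Let $\zeta\in C_c^\infty(\mathbb R^d)$ and $\zeta_i(q)=\zeta((q-p_i)/R)$. We have
$$\iint(\zeta_i(p)-\zeta_i(q))\,k\,d\nu\,d\nu=0.$$
By (10), pairs with $d_{pq}\ge R$ contribute $O(r^2R^{d-2})$. For the other pairs, expand $\zeta_i$ to first order at $q$. By (9), the remainder contributes $O(s^2R^{d-2})$. Divide by $sR^{d-1}$ and use the continuity of the density of $\nu$ at $p_\infty$. In the limit,
$$\int_\Gamma\nabla\zeta\cdot\nabla F\,d\xi=0 .$$

So $F$ is harmonic in $\Gamma$ with vanishing Neumann data. Caccioppoli's inequality and the growth of $F$ give
$$t^{-d}\int_{\Gamma\cap B(0,t)}|\nabla F|^2\le Ct^{2\alpha-2}\longrightarrow0\qquad(t\to\infty).$$
If $\Gamma$ is a Lipschitz epigraph, the constant in (6) is independent of $t$, so $F$ is constant. If $\Gamma=\mathbb R^d$ or $d=1$, this conclusion is classical.

*Step 5: contradiction.* The function $V_i$ equals $0$ at $p_i$ and $-1$ at $q_i$. Suppose that the constant $F$ is at most $-\frac12$, and put $b=V(p_i)-sR/4+5s\,d_g(p_i,\cdot)$. By (8), the set $E=B_4\cap\{V>b\}$ lies in $B(p_i,5R)$, and $V_i>-\frac14$ on it. Since $V_i\to F$ in measure on bounded sets, $\nu(E)=o(R^d)$. Then (5) gives $sR/4\le o(sR)$, which is impossible. If $F>-\frac12$, the same argument applies at $q_i$ with the opposite sign. ∎

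### A.4 Proof of Theorem 3

We first convert control of $W$ into control of the out-of-sample kernel. Put
$$H(z)^2=\sup_{q\in\Omega}\big\{W(z)-W(q)-\tfrac\lambda8d_{zq}^2\big\}\ge0 .$$
Let $z=T_0x\in B_1$. Since $\pi^x\propto e^{-(w+D_x)/\varepsilon}\nu'$, Assumption 3 gives
$$\pi^x(Y_q)\le\frac{\pi^x(Y_q)}{\pi^x(Y_z)}\le\exp\frac{W(z)-W(q)-\frac\lambda4d_{zq}^2+Cr^2}\varepsilon\le\exp\frac{H(z)^2+Cr^2-\frac\lambda8d_{zq}^2}\varepsilon .$$
When $\frac\lambda{16}d_{zq}^2\ge H(z)^2+Cr^2$, this is at most $e^{-\lambda d_{zq}^2/(16r^2)}$. Summing over one point $q$ in each cell and using (G1), we get
$$\mathcal S(x)\le C\big(H(T_0x)^2+r^2\big).\tag{12}$$

**Parts (a) and (b).** Take $\alpha$ from Proposition A.7 or A.8, and put $\beta=1/(2-\alpha)$. Since $\sup_{t\ge0}(Crt^\alpha-\frac\lambda8t^2)\lesssim r^{2\beta}$, we have
$$|V(p)-V(q)|\le\tfrac\lambda8d_{pq}^2+Cr^{2\beta}\qquad\text{on }B_2.\tag{13}$$

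Let $z\in B_1$. For every $p\in\Omega$,
$$U(p)-\tfrac\lambda8d_{pz}^2\le V(z)+Cr^{2\beta}.$$
This follows from Lemma A.2 and (13) if $p\in B_2$, and from Lemma A.4(i) otherwise. By (3), $W(z)\le V(z)+Cr^{2\beta}+e(p,z)$. Integrating against $k(p,z)\,d\nu(p)$ gives $W(z)\le V(z)+Cr^{2\beta}$.

Now consider the supremum defining $H(z)^2$. For $q\in B_2$, use $W(q)\ge V(q)$ and (13). For $q\notin B_2$, the term is negative by Lemma A.4(i). Hence $H(z)^2\le Cr^{2\beta}$, and (12) applies. Finitely many balls $B_1$ cover $K'$, which proves (a). Since $\beta\to1$ as $\alpha\to1$, it also proves (b).

**Part (c).** We are in the global case. Applying (4) with $s=r$ and a constant $b<\min V$ gives
$$\int(G_-^2+|\nabla V|^2)\,d\nu\le Cr^2.$$
Let $\mathsf M$ be the Hardy–Littlewood maximal operator of $\nu$. We claim that $H\le C(G_-+\mathsf M|\nabla V|)$.

Suppose that $t^2:=W(z)-W(q)>\frac\lambda8d_{zq}^2$. The definition of $V$ gives $V\le W(q)+4\Lambda d_g^2(q,\cdot)$. So $V\le W(z)-t^2/2$ on $B(q,t/\sqrt{8\Lambda})$. This ball lies in $B(z,Ct)$ and has comparable mass. Applying (G3) on dyadic balls around $z$ shows that the mean of $|V-V(z)|$ on $B(z,Ct)$ is at most $Ct\,\mathsf M|\nabla V|(z)$. Together with Lemma A.2, this gives
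$$t^2/2\le CG_-(z)^2+Ct\,\mathsf M|\nabla V|(z),$$
and the claim follows.

The operator $\mathsf M$ is bounded on $L^2(\nu)$, so $\int H^2d\nu\le Cr^2$. Now (12) and $(T_0)_\#\mu=\nu$ prove (c). ∎

### A.5 Proofs of Theorems 1 and 2

**Lemma A.9 (Expansion of the gap).** *Let $O'\subset\Omega$ be relatively open, and let $P:O'\to\Omega$ be $C^1$ with invertible differential. Suppose that $D_{Pz}(z)=0$ and $z\notin\mathrm{Cut}(Pz)$ for all $z\in O'$. Then $\psi_0$ is $C^2$ on $O'$, and*
$$D_{Pz}(y)=\tfrac12Q_z(\log_zy)+o(d_{zy}^2)$$
*locally uniformly, with $Q$ continuous and positive definite.*

*Proof.* Nonnegativity of $D$ gives
$$c(Py',y')-c(Py',y)\le\psi_0(y')-\psi_0(y)\le c(Py,y')-c(Py,y).$$
Thus $d\psi_0(y)=\partial_yc(Py,y)$, which is $C^1$ in $y$. Taylor's formula along the geodesic from $z$ to $y$ gives the expansion, with Hessian
$$(v,v')\mapsto-\partial_x\partial_yc(Pz,z)[dP\,v,v'].$$
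This form is symmetric and nonnegative at interior points, and hence everywhere by continuity. It is nondegenerate because $dP$ is invertible and $z$ is not conjugate to $Pz$. ∎

**Sampling error.** We use [10, Theorem 2] for closed manifolds and [11, Theorem 1.1] for connected Lipschitz domains. For $d\ge2$ and a density bounded above and below, they show that the empirical measure is within $C\rho_n$ of its law in $W_\infty$, with probability at least $1-Cn^{-2}$. Hence $\mathbb EW_\infty^2\le C\rho_n^2$. For $d=1$, the same moment bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

The measure $(T_0)_\#\mu_n$ is an empirical measure of $\nu$. So the smallest $r$ allowed in Theorem 3 satisfies
$$\mathbb Er^2\lesssim\varepsilon+\rho_n^2\quad\text{if }O=\Omega,\qquad \mathbb Er^2\lesssim\varepsilon\log(e+1/\varepsilon)+\rho_n^2\quad\text{in general}.\tag{14}$$

**From $\mathcal S$ to $\mathcal E$.** Suppose that $T_0$ is continuous on a compact set $K$ and that $T_0x\notin\mathrm{Cut}(x)$ there. Then
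$$|\log_xy-\log_xT_0x|\le C\,d_g(y,T_0x)\qquad(x\in K,\ y\in\Omega).$$
Indeed, the logarithm is smooth near the graph of $T_0|_K$ and bounded elsewhere. On a strongly convex domain the same inequality holds for all $x$, by smoothness. The exponential map is uniformly Lipschitz on vectors of length at most $\operatorname{diam}\Omega$. Jensen's inequality therefore gives
$$\mathcal E\le C\,\mathcal S\qquad\text{on }K.\tag{15}$$

**Proof of Theorem 2.** The two bounds follow from Theorem 3(c) and (a), together with (14), (15) and $\mathbb Er^{2\beta}\le(\mathbb Er^2)^\beta$. Under the additional hypotheses, Lemma A.9 with $P=T_0^{-1}$ verifies Assumption 4, and Theorem 3(b) applies. ∎

**Proof of Theorem 1.** We use the partial regularity theorem [9, Theorems 1.3 and 1.4]. It covers the cost $\frac12d_g^2$ on a smooth manifold. It also covers smooth costs on bounded open subsets of $\mathbb R^d$ that are bounded in $C^2$, twisted in both variables, and have an invertible mixed Hessian. The second setting includes the interior of a strongly convex domain, read in a normal chart. For Hölder densities bounded above and below, the theorem provides open sets $\Omega_{\rm reg},\Omega'_{\rm reg}$ of full measure and a $C^1$ diffeomorphism $T:\Omega_{\rm reg}\to\Omega'_{\rm reg}$ equal to $T_0$ almost everywhere.

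The set of $x\in\Omega_{\rm reg}$ with $Tx\in\mathrm{Cut}(x)$ is relatively closed, and it is null by [7, Theorem 4.2]. We remove it and its image. By continuity, $D_x(Tx)=0$ on $\Omega_{\rm reg}$. Lemma A.9, applied also with the variables exchanged, shows that $\psi_0$ is $C^2$ on $\Omega'_{\rm reg}$ and that $\varphi_0$ is $C^2$ on $\Omega_{\rm reg}$.

If $x\in\Omega_{\rm reg}$ and $D_x(y)=0$, then $-\log_xy$ is a supergradient of $\varphi_0$ at $x$. It therefore equals $\nabla\varphi_0(x)$, which forces $y=Tx$. In the same way, $y\in\Omega'_{\rm reg}$ and $D_x(y)=0$ force $x=T^{-1}y$. In particular, $T_0=T$ on $\Omega_{\rm reg}=T_0^{-1}(\Omega'_{\rm reg})$.

Choose an open set $O\supset T(K)$ whose closure is a compact subset of $\Omega'_{\rm reg}$. Lemma A.9 gives Assumption 4 on $O$. It also gives the inequalities of Assumption 3 when $d_g(y,T_0x)\le\delta_0$, for some $\delta_0>0$.

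When $d_g(y,T_0x)>\delta_0$, the upper inequality holds because $D$ is bounded. For the lower inequality it suffices that $D$ be bounded away from zero on these pairs. If it were not, some sequence of them would converge to a pair $(x,y)$ with $D_x(y)=0$ and with $x\in T^{-1}(\overline O)$ or $y\in\overline O$. Then $x\in\Omega_{\rm reg}$ and $y=T_0x$. Since $T_0$ is continuous near $x$, this contradicts the separation $\delta_0$.

Assumptions 1–4 therefore hold on $O$. Theorem 3(b) with $K'=T(K)$, together with (14) and (15), gives
$$\mathbb E\sup_K\mathcal E\le C\big(\varepsilon\log(e+1/\varepsilon)+\rho_n^2\big)^{\beta'}\qquad\text{for every }\beta'\in(0,1) .$$
For $\varepsilon\le1$, taking $\beta'>\beta$ absorbs the logarithm. For $\varepsilon>1$, the claim holds because $\mathcal E$ is bounded. ∎
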